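\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\Po{\mathrm{Po}}
\def\Bi{\mathrm{Bi}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Limits of Price Impact Prediction by L1 Data\\ in Power Tail Order Books with a Diffusive Ask}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction of the impact of a large market order from the history of the best quotes is studied in \v Sm\'\i d's generalised zero intelligence model, taken on an unbounded price grid. The arrival and cancellation intensities decay with the distance to the ask with exponents $\alpha\ge0$ and $\beta\ge0$. Prediction power is the relative reduction of the mean absolute error against the unconditional mean. For $\beta<2$, $\alpha<\beta+1$ and quotes obeying a functional central limit theorem and moment bounds, the limit of the best attainable power is determined. It is zero if $2\beta-\alpha<1$ or $\alpha=\beta$, an explicit constant if $2\beta-\alpha=1$, and one otherwise. For $\beta>2$ and an ask shifted by a random walk, the limit is one if $\min(\alpha,\beta)<5/2$ and lies strictly between zero and one if $\min(\alpha,\beta)>5/2$; here the two intensities are assumed proportional when $\alpha=\beta$. In all these cases the impact formula of the true model attains the limit, while the model with fixed constant intensities is asymptotically no better than a constant forecast.
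\end{abstract}

\noindent Keywords: Limit Order Market, Price Impact, L1 Data, Lower Bounds

\section{Introduction}

Zero intelligence (ZI) models, such as those of \citet{Smith03} and \citet{Cont10}, describe a limit order market by random flows of orders and cancellations. Their order book has an explicit conditional distribution given the history of the best quotes \citep{Smid12}. \citet{Smid16} used this distribution to estimate the models from the quotes and their volumes (L1 data). He also introduced a generalised (GZI) model with shifts of the quotes and non-unit market orders, which he recommends partly because it yields a formula for price impact. His main empirical finding is that variants whose intensities have power tails predict the jumps of the ask hardly better than the basic variant with constant intensities.

Two questions remain. How much prediction power can any method based on L1 data have? And does the tie between the variants persist for large orders, whose impact matters most?

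Earlier work on power tail books does not address these questions. \citet{BMP02} approximated the average shape of a book fed by a power-law order flow, treating the ask as a diffusion and the cancellation rate as constant. \citet{PB03} found empirically that the cancellation rate falls with the distance to the quotes. \citet{HKR17} expressed a book without cancellations through the local times of a Brownian price and studied its trades by excursion theory. The impact of a hypothetical order was measured on real books by \citet{MM01}, and the dependence of impact on past events was modelled by \citet{EBK12}. We know of no earlier result determining the best accuracy with which L1 data predict the impact of large orders in these models.

The present paper answers both questions in the limit of large orders, on an unbounded grid and for a diffusive ask. Let the arrival and cancellation intensities at distance $d$ from the ask be of orders $d^{-\alpha}$ and $d^{-\beta}$. For $\beta<2$ and $\alpha<\beta+1$, a sharp threshold is found at
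$$
2\beta-\alpha=1.
$$
Below it, and also when $\alpha=\beta$, no function of the L1 history asymptotically improves on the naive forecast. Above it, when $\alpha\neq\beta$, the error of \v Sm\'\i d's formula becomes negligible in comparison with the naive error. Only a functional central limit theorem and moment bounds are required of the quotes. For $\beta>2$, a GZI market whose ask is a random walk is analysed, and a second threshold, $\min(\alpha,\beta)=5/2$, is shown to separate full from partial predictability. Finally, the basic model with any fixed parameters is shown to be asymptotically no better than a constant forecast in all these cases. Thus, within the family of models estimated by \v Sm\'\i d, its error can exceed that of the power tail model by an unbounded factor.

The setting is defined in Section \ref{sec:model} and the results are stated in Section \ref{sec:results}. They are compared with the published estimates in Section \ref{sec:emp}, and Section \ref{sec:concl} concludes. The two theorems are proved in Appendices \ref{sec:A} and \ref{sec:B}.

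\section{Power Tail Model}\label{sec:model}

\subsection{Definition}

Only the sell side is considered. As the size of the order will grow, prices range over $\Z$ and the market is observed during $(-\infty,0]$. Denote by $a_t$ the ask and by $\F$ the $\sigma$-algebra generated by the L1 history.

At distance $d\ge1$ above the current ask, unit limit orders arrive with intensity $\kappa(d)>0$, and each waiting order is cancelled with intensity $\rho(d)>0$. For some integer $\ell\ge0$ and some $\alpha,\beta\ge0$,
\begin{equation}\label{eq:tails}
\kappa(d)=\kappa_*(d-\ell)^{-\alpha},\qquad \rho(d)=\rho_*(d-\ell)^{-\beta},\qquad d>\ell .
\end{equation}
Put
$$
\phi=\kappa/\rho,\qquad \phi_*=\kappa_*/\rho_*,\qquad \gamma=\beta-\alpha,
$$
so that $\phi(d)=\phi_*(d-\ell)^\gamma$ for $d>\ell$.

Let $X_s=a_{-s}-a_0$, $s\ge0$, be the ask read backwards in time, taken right-continuous. Define
$$
X^*_t=\sup_{s\le t}|X_s|,\qquad \tau_d=\inf\{s\ge0:X_s\ge d\},
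$$
$$
R_d(s)=\int_0^s\rho(d-X_u)\,du\quad(s\le\tau_d),\qquad
\epsilon_d=\int_0^{\tau_d}\kappa(d-X_s)e^{-R_d(s)}\,ds .
$$
The ask last fell below the tick $a_0+d$ at time $-\tau_d$. Let $\nu_d$ be the observed volume it left at that tick, and let $A_d$ be the number of orders there at time $0$. Writing $\circ$ for convolution, we assume throughout that, for some $\eta\in[0,1]$,
\begin{description}
\item[F] given $\F$, the variables $A_1,A_2,\dots$ are independent and
$$
A_d\,|\,\F\ \sim\ \Po(\epsilon_d)\circ\Bi\big(\nu_d,\eta e^{-R_d(\tau_d)}\big).
$$
\end{description}
The quotes are called \emph{diffusive} if the following conditions hold.
\begin{description}
\item[H1] For every $k$ there is $C_k$ such that $\|X^*_t\|_k\le C_k\sqrt t$ for $t\ge1$, where $\|\cdot\|_k$ is the $L^k$ norm.
\item[H2] As $t\to\infty$, the process $(t^{-1/2}X_{ts})_{s\ge0}$ converges in law to $\sigma B$, where $B$ is a standard Brownian motion and $\sigma>0$.
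\item[H3] For every $k$, $\sup_j\|Q_j\|_k<\infty$, where $Q_j$ is the largest volume left behind by a fall of the ask during $[-j-1,-j]$.
\end{description}

\subsection{Relation to Existing Models}

Formula (\ref{eq:tails}) is the power tail model $(T_\ell)$ of \citet[Section 4.2]{Smid16}, whose exponents are $\alpha_\kappa=-\alpha$ and $\alpha_\rho=-\beta$.\footnote{The numbering refers to the arXiv version.} His basic model $(S)$ has constant $\kappa$ and $\rho$. Property F is the conclusion of his Theorem 2.2 (ii), (iii) in its GZI form, with the sums over inter-event intervals written as integrals. That theorem concerns a finite grid and a finite history. In our unbounded setting, F is taken as the definition of the model.

The GZI model leaves the events at the quotes unspecified, so some assumption on them is needed. Conditions H1--H3 concern only observable quantities and do not require the ask to be independent of the book. For instance, H1 and H2 hold if the ask is a non-constant martingale with stationary ergodic increments plus a stationary noise, provided the martingale increments and the noise have suprema over a unit interval with all moments finite. This follows from Burkholder's inequality and the martingale invariance principle \citep[Section 18]{Bill99}.

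In the following GZI market all the assumptions can be checked directly. It is a lattice relative of the constructions of \citet{BMP02} and \citet{HKR17}.

\begin{example}\label{ex:walk}
At the times of two independent Poisson processes of rate $\sigma^2/2$, the whole ask quote is shifted one tick up or one tick down, respectively. The orders met by an upward shift join the quote. At the times of another independent Poisson process, the quote is cut back to a single unit. The buy side plays no role; it may be empty or move in parallel.

Here $X$ is a continuous-time simple random walk and $\nu_d=Q_j=0$, so H1--H3 hold. Mark each arriving order by a unit exponential variable, and cancel it when its accumulated cancellation intensity reaches the mark. Given the path of the ask, the marked arrivals form a Poisson process. Those arriving at $a_0+d$ after time $-\tau_d$ have not affected the L1 history. Thinning them gives F.
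\end{example}

\subsection{Prediction Power}

Let $V_D=A_1+\dots+A_D$. A buy market order submitted at time $0$, whose volume exceeds the quoted one by an integer $z$, would raise the ask by
$$
I_z=\min\{D\ge1:V_D>z\}
$$
ticks. \v Sm\'\i d's impact formula gives the conditional law of $I_z$, and his forecast is $\hat I_z=\E(I_z|\F)$. For an $\F$-measurable forecast $f$, the population version of his prediction power is
$$
P_z(f)=1-\frac{\E|I_z-f|}{\E|I_z-\E I_z|}.
$$
We write
$$
P_z=P_z(\hat I_z),\qquad P_z^*=\sup_f P_z(f).
$$
The supremum is over all $\F$-measurable $f$. These may use the true parameters and the whole past, so $P_z^*$ bounds the power of every method based on L1 data.

\section{Limits of the Prediction Power}\label{sec:results}

\subsection{Fast Cancellation}

When $\beta<2$, a distant order is usually cancelled long before the ask can reach it.

\begin{theorem}\label{th:fast}
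Let the quotes be diffusive, $\beta<2$ and $\alpha<\beta+1$. As $z\to\infty$, both $P_z$ and $P_z^*$ converge to the same limit $P_\infty$.

\noindent (i) If $2\beta-\alpha<1$ or $\alpha=\beta$, then $P_\infty=0$.

\noindent (ii) If $2\beta-\alpha=1$, then
$$
P_\infty=1-(1+\chi)^{-1/2},\qquad
\chi=\frac{2\sigma^2\kappa_*(1-\beta)^2}{\rho_*^2}\int_0^1\frac{du}{1+u^\beta}.
$$
(iii) If $2\beta-\alpha>1$ and $\alpha\ne\beta$, then $P_\infty=1$.
\end{theorem}

\begin{proof} See Appendix \ref{sec:A}. \end{proof}

The threshold has a simple explanation. The order reaches a depth $D\asymp z^{1/(\gamma+1)}$. The Poisson noise, which L1 data cannot reveal, amounts to about $\sqrt z$ orders, or $D^{(1-\gamma)/2}$ ticks. On the other hand, the orders at depth $D$ have an age of about $D^\beta$, so they were placed relative to an ask about $D^{\beta/2}$ ticks away from the present one. This displacement is observable, and it exceeds the noise exactly when $\beta>1-\gamma$, i.e., when $2\beta-\alpha>1$. The line $\alpha=\beta$ is exceptional because displacing a flat profile does not change it.

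\begin{remark}
If $\beta<2$ and $\alpha>\beta+1$, then $\sum_d\E A_d<\infty$ by Lemma \ref{lem:local}. A large order then exhausts the book, and its impact is not defined.
\end{remark}

\subsection{Slow Cancellation}

When $\beta>2$, the book remembers whole excursions of the ask. We treat this case for the random walk.

\begin{theorem}\label{th:slow}
Consider Example \ref{ex:walk} with $\beta>2$. If $\alpha=\beta$, assume that $\phi$ is constant, which is automatic in \v Sm\'\i d's model $(T_1)$.

\noindent (i) If $\min(\alpha,\beta)<5/2$, then $P^*_z\ge P_z\ge1-z^{-c}$ for some $c>0$ and all large $z$.

\noindent (ii) If $\min(\alpha,\beta)>5/2$, then the limits
$$
\mu=\lim_{d\to\infty}\E\epsilon_d,\qquad v=\lim_{D\to\infty}D^{-1}\mathrm{var}(\epsilon_1+\dots+\epsilon_D)
$$
exist in $(0,\infty)$, and both $P_z$ and $P_z^*$ converge to $1-(1+v/\mu)^{-1/2}\in(0,1)$.
\end{theorem}

\begin{proof} See Appendix \ref{sec:B}. \end{proof}

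Here the explanation is that an excursion of the ask of size $D$ lasts about $D^2$. In a range of $D$ ticks it brings about $D^{3-\alpha}$ orders and cancels a fraction $D^{2-\beta}$ of the older ones. For $\alpha>2$ the range holds about $D$ orders, so the observable effect $D^{3-\min(\alpha,\beta)}$ competes with a noise of order $\sqrt D$.

\subsection{Basic Model}

Fix any $\kappa_0,\rho_0>0$ and $\eta_0\in[0,1]$, and put $\phi_0=\kappa_0/\rho_0$. Let $f^S_z$ be the forecast of the basic model. It is the mean of $I_z$ computed from F with these constant parameters and the observed $\tau_d,\nu_d$. We allow its bias to be corrected separately for each $z$.

\begin{proposition}\label{prop:basic}
If the quotes are diffusive, then $\sup_z\E|f_z^S-z/\phi_0|<\infty$. Consequently, under the assumptions of Theorem \ref{th:fast} or Theorem \ref{th:slow} (ii),
$$
\sup_{b\in\mathbb R}P_z(f^S_z+b)\to0,
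$$
and under those of Theorem \ref{th:fast} (iii) or Theorem \ref{th:slow} (i),
$$
\frac{\inf_{b\in\mathbb R}\E|I_z-f^S_z-b|}{\E|I_z-\hat I_z|}\to\infty .
$$
\end{proposition}

\begin{proof}
The variable
$$
\Sigma=\sum_{d\ge1}(1+\nu_d)e^{-\rho_0\tau_d}\le\sum_{j\ge0}(1+Q_j)X^*_{j+1}e^{-\rho_0j}
$$
is integrable by H1 and H3. Fix the L1 history and work under the conditional law given by the basic model, in which $\epsilon_d=\phi_0(1-e^{-\rho_0\tau_d})$. The Poisson part of $V_D$ is a unit Poisson process, with arrival times $\Gamma_1,\Gamma_2,\dots$, evaluated at a point of $[\phi_0(D-\Sigma),\phi_0D]$. The sum $N$ of all the binomial parts is independent of this process and has mean at most $\Sigma$. Hence, with $\Gamma_0=0$,
$$
\Gamma_{(z+1-N)^+}/\phi_0\le I_z\le\Gamma_{z+1}/\phi_0+\Sigma+1 .
$$
Taking means gives $(z+1-\Sigma)/\phi_0\le f^S_z\le(z+1)/\phi_0+\Sigma+1$, which proves the first assertion. It follows that, under the true law,
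$$
\inf_b\E|I_z-f_z^S-b|=\inf_b\E|I_z-b|+O(1).
$$
The Appendices show that $\E|I_z-\E I_z|\to\infty$ in all the cases. For Theorems \ref{th:fast} and \ref{th:slow} (ii) they also show that $I_z$, suitably centred and scaled, is uniformly integrable with a non-degenerate normal limit. There $\inf_b\E|I_z-b|\sim\E|I_z-\E I_z|$, which gives the second assertion. The third follows from $P_z\to1$ and $\inf_b\E|I_z-b|\ge\frac12\E|I_z-\E I_z|$.
\end{proof}

\section{Published Estimates}\label{sec:emp}

Tables 3 and 4 of \citet{Smid16} contain 28 estimated pairs of exponents. Each of them lies in a region covered by our theorems.

\begin{center}
\begin{tabular}{l|c|c}
region & limit in Example \ref{ex:walk} & pairs\\ \hline
$\beta<2$, $\alpha<\beta+1$, $2\beta-\alpha<1$ & $0$ & 8\\
$\beta<2$, $\alpha\ne\beta$, $2\beta-\alpha>1$ & $1$ & 6\\
$\beta>2$, $\min(\alpha,\beta)<5/2$ & $1$ & 7\\
$\min(\alpha,\beta)>5/2$ & in $(0,1)$ & 7
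\end{tabular}
\end{center}

\noindent The reported averages, $\alpha=2.3$ and $\beta=2.48$, belong to the third region. The table is only an illustration, since \v Sm\'\i d warns that his estimates are driven by the first few ticks of the book. It does show that both thresholds cut through the range of fitted models.

\section{Conclusions}\label{sec:concl}

The best prediction power attainable from L1 data for the impact of large orders was determined for diffusive quotes when $\beta<2$ and $\alpha<\beta+1$, and for a random walk ask when $\beta>2$ and $\min(\alpha,\beta)\neq5/2$ (with proportional intensities if $\alpha=\beta$). In these cases the limiting power of \v Sm\'\i d's formula cannot be improved. It may be zero, one or in between, depending on the two tail exponents. The good performance of constant intensities on ordinary jumps therefore cannot be extrapolated to large orders.

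The boundary lines just excluded, and the line $\beta=2$, were not treated. Nor was it proved that the quotes are diffusive in the unit-volume ZI model, where the ask rises only when its queue is depleted. For that model, H1--H3 remain assumptions.

\appendix

\section{Proof of Theorem \ref{th:fast}}\label{sec:A}

In both Appendices, $c$ and $C$ are positive constants which may change from line to line. A sequence of random variables is \emph{negligible} if each of its $L^k$ norms decays faster than any power of the index. By H\"older's inequality, it stays negligible when multiplied by variables whose norms grow polynomially. Events hold \emph{with overwhelming probability} (w.o.p.) if the indicators of their complements are negligible.

We use Bernstein's inequality: a sum $\xi$ of independent Bernoulli and Poisson variables satisfies
\begin{equation}\label{eq:bern}
\P[|\xi-\E\xi|>t]\le2\exp\Big\{-\frac{t^2}{2(\E\xi+t)}\Big\}.
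\end{equation}

Put $\phi'(d)=\gamma\phi_*(d-\ell)^{\gamma-1}$ for $d>\ell$ and $\phi'(d)=0$ otherwise. Define
$$
m_d=\E(A_d|\F),\qquad M_D=\sum_{d\le D}m_d,\qquad N_D=V_D-M_D,
$$
$$
Y_d=\int_0^\infty X_s\,\rho(d)e^{-\rho(d)s}\,ds,\qquad Z_D=\sum_{d\le D}\phi'(d)Y_d .
$$
By H1 and Minkowski's inequality,
\begin{equation}\label{eq:YZ}
\|Y_d\|_k\le C_kd^{\beta/2},\qquad \|Z_D\|_k\le C_k|\gamma|\,(D^{\gamma+\beta/2}+\log D).
\end{equation}

\begin{lemma}\label{lem:local}
Let the quotes be diffusive and $\beta<2$. Fix $\delta>0$ with $\beta/2+6\delta<1$. Then $m_d-\epsilon_d$ is negligible and
$$
m_d=\phi(d)-\phi'(d)Y_d+e_d+e'_d,
$$
where $|e_d|\le C|\gamma|d^{\gamma+\beta-2+6\delta}$ and $e_d'$ is negligible. In particular, $m_d=\phi(d)(1+O(d^{-\delta}))$ w.o.p.
\end{lemma}

\begin{proof}
Put $t_d=\lceil d^{\beta+2\delta}\rceil$ and $G_d=[X^*_{t_d}\le d^{\beta/2+2\delta}]$. By H1, $G_d$ holds w.o.p. For large $d$ it implies $\tau_d>t_d$.

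We first discard the distant past. For $s\le\tau_d$,
$$
e^{-R_d(s)}\le U_d(s):=\exp\{-cs(d+X_s^*)^{-\beta}\}.
$$
If $s\ge t_d$, then $d^\beta\le s^{\beta/(\beta+2\delta)}$. Further, $(X^*_s)^\beta\le s^{\beta/2+2\delta}$ w.o.p.\ as $s\to\infty$. Both exponents are less than one. Hence, for all $k$ and $K$,
$$
\|U_d(s)\|_k\le C_{k,K}s^{-K}\qquad\text{whenever }s\ge t_d .
$$
As $\kappa$ is bounded, the times $s>t_d$ contribute to $\epsilon_d$ at most $C\int_{t_d}^\infty U_d(s)ds$, which is negligible. Outside $G_d$, the times $s\le t_d$ contribute at most $Ct_d\mathbf 1_{G_d^c}$, which is negligible too. So is the mean of the binomial part, because, for large $d$,
$$
0\le m_d-\epsilon_d\le\mathbf 1_{G_d^c}\sum_{j<t_d}Q_j+\sum_{j\ge t_d}Q_jU_d(j).
$$
The same bounds without the indicators show that every $m_d$ has all moments finite.

On $G_d$, the remaining part of $\epsilon_d$ is $\int_0^{t_d}\phi(d-X_s)\pi_d(s)ds$, where $\pi_d(s)=\rho(d-X_s)e^{-R_d(s)}$. Uniformly in $s\le t_d$ we have $\rho(d-X_s)=\rho(d)(1+O(d^{\beta/2+2\delta-1}))$, and $\rho(d)t_d\asymp d^{2\delta}$. Therefore
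\begin{align*}
\int_0^{t_d}\pi_d(s)ds&=1-e^{-R_d(t_d)}=1-O(\exp\{-cd^{2\delta}\}),\\
\pi_d(s)&=\rho(d)e^{-\rho(d)s}\big(1+O(d^{\beta/2+4\delta-1})\big),\\
\phi(d-X_s)&=\phi(d)-\phi'(d)X_s+O(|\gamma|d^{\gamma+\beta-2+4\delta}).
\end{align*}
Integrate the third relation against $\pi_d$, using the first for the constant term and the second for the linear term. The result is the asserted expansion with the integral defining $Y_d$ restricted to $[0,t_d]$. By H1, the omitted part of that integral is negligible, and so is $(\phi(d)-\phi'(d)Y_d)\mathbf 1_{G_d^c}$. The last assertion follows from (\ref{eq:YZ}) and Markov's inequality.
\end{proof}

From now on $\gamma>-1$. Let $D=D(z)$ be the least integer with $\sum_{d\le D}\phi(d)>z$, so that $z\sim\phi_*D^{\gamma+1}/(\gamma+1)$. Put
$$
w=\sqrt z+|\gamma|D^{\gamma+\beta/2}.
$$
For some $b>0$ and all large $z$,
\begin{equation}\label{eq:w}
\phi(D)=o(w),\qquad w\le\phi(D)D^{1-3b}.
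\end{equation}
The first relation is due to the term $\sqrt z$ if $\gamma<1$. Otherwise it is due to the second term, since then $\beta\ge\gamma\ge1$. The second relation holds because $(1-\gamma)/2<1$ and $\beta/2<1$.

\begin{lemma}\label{lem:inv}
$\E\,|\phi(D)(I_z-D)-(Z_D-N_D)|=o(w)$.
\end{lemma}

\begin{proof}
Summing in Lemma \ref{lem:local} and using (\ref{eq:w}), we get
\begin{equation}\label{eq:MD}
\|z-M_D-Z_D\|_k=o(w)\qquad\text{for every }k .
\end{equation}
By (\ref{eq:YZ}), $\|M_D-z\|_k=O(w)=o(z)$. Applying (\ref{eq:bern}) conditionally on $\F$ gives $\|N_D\|_k=O(\sqrt z)$. Hence $\|z-V_D\|_k=O(w)$ for every $k$, and $|z-V_D|\le wD^b\le\phi(D)D^{1-2b}$ w.o.p.

Let $L=\lfloor D^{1-b}\rfloor$. By Lemma \ref{lem:local}, w.o.p.\ $m_d=\phi(D)(1+o(1))$ for all $|d-D|\le L$; here and below $o(1)$ is bounded by a deterministic null sequence. Apply (\ref{eq:bern}) with $t=(|h|\phi(D)+w)/\log D$, and recall that $w$ exceeds a positive power of $D$. We obtain that, w.o.p.,
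\begin{equation}\label{eq:incr}
|V_{D+h}-V_D-h\phi(D)|\le o(1)\,(|h|\phi(D)+w)\qquad\text{for all }|h|\le L .
\end{equation}
On these events $V_{D-L}\le z<V_{D+L}$, so $h=I_z-D$ lies in $(-L,L]$. Since $V_{D+h-1}\le z<V_{D+h}$, relation (\ref{eq:incr}) gives $|z-V_D-h\phi(D)|\le o(1)(|h|\phi(D)+w)$. Consequently
$$
|\phi(D)(I_z-D)-(z-V_D)|\le o(1)\,(|z-V_D|+w)\qquad\text{w.o.p.}
$$
The right-hand side has mean $o(w)$.

It remains to control the exceptional event. If $C$ is large and $n\ge CD$, then, by Lemma \ref{lem:local} and (\ref{eq:bern}), the ticks in $(n/2,n]$ hold more than $z$ orders except with probability $C_Kn^{-K}$, for every $K$. Thus $\|I_z\|_2=O(D)$, and the exceptional event contributes $o(1)$ by the Cauchy--Schwarz inequality. Finally, $z-V_D$ may be replaced by $Z_D-N_D$ thanks to (\ref{eq:MD}).
\end{proof}

\begin{lemma}\label{lem:clt}
If $\gamma+\beta\ge1$, then $Z_D/D^{\gamma+\beta/2}$ converges in law to a centred normal variable with variance
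$$
\varsigma^2=\frac{2\sigma^2\phi_*^2\gamma^2}{\rho_*(2\gamma+\beta)}\int_0^1\frac{u^{\gamma+\beta-1}}{1+u^\beta}\,du .
$$
\end{lemma}

\begin{proof}
As $\gamma\le\beta$, we have $\beta\ge1/2$. Also $\gamma+\beta/2\ge(\gamma+1)/2>0$. With $X^D_s=D^{-\beta/2}X_{sD^\beta}$ and $\varrho_d=D^\beta\rho(d)$,
$$
\frac{Z_D}{D^{\gamma+\beta/2}}=\frac1D\sum_{d\le D}D^{1-\gamma}\phi'(d)\int_0^\infty X^D_s\varrho_de^{-\varrho_ds}\,ds .
$$
By (\ref{eq:YZ}), the terms with $d\le\varepsilon D$ have a sum of $L^2$ norm at most $C\varepsilon^{\gamma+\beta/2}+o(1)$. Uniformly in $u=d/D\in[\varepsilon,1]$,
$$
D^{1-\gamma}\phi'(d)=\gamma\phi_*u^{\gamma-1}+o(1),\qquad \varrho_d=\rho_*u^{-\beta}+o(1).
$$
For these terms, the integrals over $s>K$ tend to zero in $L^2$ as $K\to\infty$, uniformly in $D$, by H1. On $[0,K]$ we apply H2. After letting $K\to\infty$ and $\varepsilon\to0$, the limit is
$$
\sigma\gamma\phi_*\int_0^1u^{\gamma-1}\tilde B(\rho_*u^{-\beta})\,du,\qquad
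\tilde B(r)=\int_0^\infty B_sre^{-rs}ds=\int_0^\infty e^{-rs}dB_s .
$$
Since $\E\tilde B(r)\tilde B(r')=1/(r+r')$, its variance is
$$
\frac{\sigma^2\gamma^2\phi_*^2}{\rho_*}\int_0^1\!\!\int_0^1\frac{(xy)^{\gamma+\beta-1}}{x^\beta+y^\beta}\,dx\,dy .
$$
By symmetry and the substitution $y=ux$ on $y<x$, this equals $\varsigma^2$.
\end{proof}

\subsection*{Proof of the Theorem}

Given $\F$, the variable $N_D$ is a centred sum of independent Bernoulli and Poisson variables. Its conditional variance lies between $\sum_{d\le D}\epsilon_d$ and $M_D$, so its ratio to $z$ tends to one in probability. Hence the conditional law of $N_D/\sqrt z$ converges in probability to the standard normal law, together with its second moment. It therefore converges in the Wasserstein distance $W_1$, and this distance is bounded in $L^2$. Since $\inf_x\E|\xi-x|$ is a $1$-Lipschitz function of the law of $\xi$ with respect to $W_1$,
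$$
\inf_f\E|N_D-f|\sim\E|N_D|\sim\sqrt{2z/\pi},
$$
the infimum being over $\F$-measurable $f$. Moreover, $N_D/\sqrt z$ is asymptotically independent of the $\F$-measurable variable $Z_D/w$. By Lemma \ref{lem:inv},
\begin{align}
\phi(D)\,\E|I_z-\hat I_z|&=\sqrt{2z/\pi}+o(w),\label{eq:e1}\\
\phi(D)\inf_f\E|I_z-f|&=\sqrt{2z/\pi}+o(w),\label{eq:e2}\\
\phi(D)\,\E|I_z-\E I_z|&=\E|Z_D-\E Z_D-N_D|+o(w).\label{eq:e3}
\end{align}
The variables $Z_D/w$ and $N_D/w$ are bounded in $L^2$, so their convergence in law carries over to first moments. Note also that $\gamma+\beta=2\beta-\alpha$.

\subsubsection*{Ad (i)}
Here $w\sim\sqrt z$, and $\|Z_D\|_2=o(\sqrt z)$ by (\ref{eq:YZ}). Hence (\ref{eq:e1})--(\ref{eq:e3}) are all asymptotic to $\sqrt{2z/\pi}$.

\subsubsection*{Ad (ii)}
Here $w\asymp\sqrt z$, $\gamma=1-\beta$ and $2\gamma+\beta=\gamma+1$. By Lemma \ref{lem:clt}, $Z_D/\sqrt z$ has a centred normal limit with variance $\varsigma^2(\gamma+1)/\phi_*=\chi$. Hence (\ref{eq:e3}) is asymptotic to $\sqrt{2z(1+\chi)/\pi}$.

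\subsubsection*{Ad (iii)}
Here $\sqrt z=o(w)$, and $Z_D/w$ has a non-degenerate normal limit. Hence (\ref{eq:e1}) and (\ref{eq:e2}) are $o(w)$, while (\ref{eq:e3}) is at least $cw$.

\medskip\noindent In all three cases $\phi(D)(I_z-D)/w$ is uniformly integrable with a non-degenerate normal limit, and $w/\phi(D)\to\infty$. These facts were used in Proposition \ref{prop:basic}. \qed

\section{Proof of Theorem \ref{th:slow}}\label{sec:B}

Put $\zeta=\min(\alpha,\beta)$ and $\lambda=\max(1,3-\alpha)\in[1,3]$. Now $M_D=\epsilon_1+\dots+\epsilon_D$. By F, we may realise $V_D$ as a unit Poisson process, independent of $\F$, evaluated at $M_D$. Thus
$$
I_z=J(\Gamma),\qquad J(m)=\min\{D:M_D\ge m\},
$$
where $\Gamma$ is a sum of $z+1$ independent unit exponential variables and is independent of $\F$.

The paths $\omega_k(s)=k-X_{\tau_{k-1}+s}$, $0\le s<\tau_k-\tau_{k-1}$, $k\geq1$, will be called \emph{pieces}. They are independent copies of the walk started at $1$ and killed at $0$. For a piece $\omega$ and $j\ge0$, put
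$$
r_j(\omega)=\int\rho(j+\omega(s))\,ds,\qquad
g_j(\omega)=\int\kappa(j+\omega(s))\,e^{-\int_0^s\rho(j+\omega(u))du}\,ds,
$$
the integrals being over the duration of $\omega$. For $0\le k\le d$, let $W_{k,d}=e^{-R_d(\tau_k)}$, which depends only on $\omega_1,\dots,\omega_k$. Let $\epsilon_{k,d}$ be the copy of $\epsilon_{d-k}$ computed from $\omega_{k+1},\dots,\omega_d$, with $\epsilon_0=0$. Splitting the integral $\epsilon_d$ at $\tau_{k-1}$ and $\tau_k$ gives $\epsilon_d\ge W_{k,d}\epsilon_{k,d}$ and, for $1\le k\le d$,
\begin{equation}\label{eq:split}
\epsilon_d=\epsilon_d^{(k)}+W_{k-1,d}\Big[g_{d-k}(\omega_k)-\big(1-e^{-r_{d-k}(\omega_k)}\big)\epsilon_{k,d}\Big].
\end{equation}
Here $\epsilon_d^{(k)}$ is the integral over $[0,\tau_{k-1}]$ plus $W_{k-1,d}\epsilon_{k,d}$, so it does not involve $\omega_k$.

The walk started at $x\geq1$ and killed at $0$ spends an expected time $2\sigma^{-2}\min(x,y)$ at $y\geq1$. Let $F$ be the time integral of a function $f\ge0$ along this walk, and let $\bar F=\sup_x\E_xF=2\sigma^{-2}\sum_yyf(y)$. Kac's moment formula \citep{FP99} gives
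\begin{equation}\label{eq:kac}
\E_xF^m\le m!\,\bar F^{m-1}\,\E_xF\quad(m\geq1),\qquad\text{hence}\qquad \E_xe^{F/(2\bar F)}\le2 .
\end{equation}
For $f=\rho(j+\cdot)$ we have $\bar F\le C(1+j)^{2-\beta}$. Therefore
\begin{equation}\label{eq:surv}
\E R_d(\tau_d)\le C,\qquad \P[W_{k,d}<1/e]\le2\exp\{-c(d-k)^{\beta-2}\}.
\end{equation}
Further, $\epsilon_d$ is at least $\kappa(1)e^{-R_d(\tau_d)}$ times the first holding time of $\omega_d$. So there is $c_0>0$ with
\begin{equation}\label{eq:pos}
\P[\epsilon_d\ge c_0]\ge1/2,\qquad d\ge1 .
\end{equation}

A piece is \emph{$L$-large} if its maximum lies in $[L,2L)$ and its duration is at least $L^2$. This has probability $\asymp1/L$. Indeed, $L$ is reached with probability $1/L$. From there, by Donsker's theorem and symmetry, the walk stays in $(0,2L)$ for time $L^2$ and then exits at $0$ with probability bounded below.

On the event that $L$ is reached, the time spent at $y$ before reaching $L$ has expectation at most $2\sigma^{-2}y/L$, by the Markov property. The same bound holds for the time spent there afterwards. Hence
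\begin{equation}\label{eq:occ}
\E(\text{time spent at }y\mid\text{the piece is $L$-large})\le Cy\,\mathbf 1[y<2L].
\end{equation}

\begin{lemma}\label{lem:block}
Let $0<\delta<1$.

\noindent (i) As $h\to\infty$, $M_{D+h}-M_D>h^{\lambda-\delta}$ w.o.p., uniformly in $D\ge0$.

\noindent (ii) There are events $\Omega_D$, determined by the pieces, such that $\P(\Omega_D)\to1$ and $\E(\epsilon_d\mathbf 1_{\Omega_D})\le CD^{\lambda-1+\delta}$ for $d\le D$.
\end{lemma}

\begin{proof}
(i) Let first $\lambda=1$. Put $L=\lceil h^{\delta/2}\rceil$ and $d_i=D+iL$ for $0\le i\le h/L$. By (\ref{eq:surv}), w.o.p.\ all the $W_{d_{i-1},d_i}$ are at least $1/e$. By (\ref{eq:pos}) and (\ref{eq:bern}), w.o.p.\ at least a quarter of the independent variables $\epsilon_{d_{i-1},d_i}$ are at least $c_0$. Then $M_{D+h}-M_D\ge ch/L$, which suffices.

Let now $\lambda=3-\alpha>1$ and put $L=\lceil h^{1-\delta/4}\rceil$. W.o.p., some $\omega_k$ with $D<k\le D+h/2$ is $L$-large. By (\ref{eq:surv}) and a union bound, w.o.p.\ $W_{k',d}\ge1/e$ for all $k',d\in(D,D+h]$ with $d-k'\ge L$. The large piece then contributes at least $cL^{2-\alpha}$ to each $\epsilon_d$ with $k+L\le d\le k+2L$. So $M_{D+h}-M_D\ge cL^\lambda\ge ch^{\lambda-3\delta/4}$.

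(ii) Let $\Omega_D=[X_s>-D\log D\text{ for all }s\le\tau_D]$. By the gambler's ruin formula, $\P(\Omega_D)\to1$. For $d\le D$,
$$
\E(\epsilon_d\mathbf 1_{\Omega_D})\le C\sum_{y\le D+D\log D}y\kappa(y)\le CD^{\lambda-1+\delta}.
$$
\end{proof}

The next lemma bounds the dispersion of $M_D$ from below. The idea is to insert one large piece, which changes $M_D$ considerably but changes the law of the pieces only by a density bounded in $L^2$.

\begin{lemma}\label{lem:anti}
Let $\zeta<5/2$ and $\theta<3-\zeta$. There are no constants $c_D$ such that $M_D-c_D=o_\P(D^\theta)$ along a sequence $D\to\infty$.
\end{lemma}

\begin{proof}
Suppose the contrary. Let $n=\lfloor D/2\rfloor$ and choose $k$ uniformly from $\{1,\dots,n\}$, independently of the pieces. Replace $\omega_k$ by an independent piece $\omega^*$ conditioned to be $D$-large, and call the resulting sum $M_D^*$. With respect to the original law, the modified sequence has density $n^*/(np)$, where $n^*$ counts the $D$-large pieces among the first $n$ and $p\asymp1/D$ is the probability of being $D$-large. The second moment of this density is at most $1+1/(np)\le C$. By the Cauchy--Schwarz inequality, $M_D^*-c_D=o_\P(D^\theta)$ as well, so
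\begin{equation}\label{eq:contra}
M_D^*-M_D=o_\P(D^\theta).
\end{equation}

By (\ref{eq:split}), $M_D^*-M_D=\Delta(\omega^*)-\Delta(\omega_k)$, where $\Delta=\Delta^+-\Delta^-$,
$$
\Delta^+(\omega)=\sum_{j=0}^{D-k}W_{k-1,k+j}\,g_j(\omega),\qquad
\Delta^-(\omega)=\sum_{j=0}^{D-k}W_{k-1,k+j}\big(1-e^{-r_j(\omega)}\big)\tilde\epsilon_j ,
$$
and $\tilde\epsilon_j=\epsilon_{k,k+j}$. The sequence $(\tilde\epsilon_j)$ is a copy of $(\epsilon_j)$, independent of $\omega_k$ and $\omega^*$. Below, $\delta>0$ is arbitrarily small.

The duration $T$ of $\omega_k$ has a law not depending on $D$. We have $g_j(\omega_k)\le CT(1+j)^{-\alpha}$ and $r_j(\omega_k)\le CT(1+j)^{-\beta}$. By Lemma \ref{lem:block} (ii),
\begin{equation}\label{eq:typ}
\Delta(\omega_k)=O_\P(D^{\lambda-1+\delta}),\qquad\text{where }\lambda-1<3-\zeta .
\end{equation}
By (\ref{eq:occ}),
$$
\sum_{j\le D}\E g_j(\omega^*)\le C\sum_{j\le D}\sum_{y<2D}y(j+y)^{-\alpha}\le C\sum_{m\le3D}m^{2-\alpha},
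$$
and the same holds for $r_j$ with $\beta$ in place of $\alpha$. Using Lemma \ref{lem:block} (ii) again,
\begin{equation}\label{eq:up}
\Delta^+(\omega^*)=O_\P(D^{(3-\alpha)^++\delta}),\qquad
\Delta^-(\omega^*)=O_\P(D^{\lambda-1+(3-\beta)^++\delta}).
\end{equation}
For lower bounds, consider $D/4\le j\le D/2$. The duration of $\omega^*$ is at least $D^2$ and, by (\ref{eq:occ}), has mean $O(D^2)$. Thus $\max_jr_j(\omega^*)=O_\P(D^{2-\beta})=o_\P(1)$ over this range. Together with (\ref{eq:surv}), this shows that, with probability tending to one, for all such $j$,
\begin{equation}\label{eq:low}
W_{k-1,k+j}\ge1/e,\qquad g_j(\omega^*)\ge cD^{2-\alpha},\qquad 1-e^{-r_j(\omega^*)}\ge cD^{2-\beta}.
\end{equation}

If $\alpha<\beta$, then $\Delta^+(\omega^*)\ge cD^{3-\alpha}$ on (\ref{eq:low}). This dominates $\Delta^-(\omega^*)$ by (\ref{eq:up}), because $\lambda-1+(3-\beta)^+<3-\alpha$. (For $\alpha\le2$ use $\beta>2$; for $\alpha>2$ use $\alpha<\min(\beta,3)$.)

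If $\alpha>\beta$, then $\Delta^-(\omega^*)\ge D^{3-\beta-\delta}$ with probability tending to one, by (\ref{eq:low}) and Lemma \ref{lem:block} (i). This dominates $\Delta^+(\omega^*)$, because $(3-\alpha)^+<3-\beta$.

If $\alpha=\beta$, then $\phi\equiv\phi_*$, so $g_j=\phi_*(1-e^{-r_j})$ and
$$
\Delta(\omega^*)=\sum_{j=0}^{D-k}W_{k-1,k+j}\big(1-e^{-r_j(\omega^*)}\big)(\phi_*-\tilde\epsilon_j).
$$
The variables $\phi_*-\epsilon_j=\phi_*e^{-R_j(\tau_j)}$ lie in $[0,\phi_*]$. Their means are bounded below, by (\ref{eq:surv}) and Jensen's inequality. So their sum over $D/4\le j\le D/2$ exceeds $cD$ with probability bounded below. By (\ref{eq:low}), $\Delta(\omega^*)\ge cD^{3-\beta}$ with probability bounded below.

In view of (\ref{eq:typ}), in each case $|M_D^*-M_D|\ge cD^{3-\zeta-\delta}$ with probability bounded below. For small $\delta$ this contradicts (\ref{eq:contra}).
\end{proof}

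\subsection*{Proof of the Theorem}

\subsubsection*{Ad (i)}

First we show that, for every $\delta>0$,
\begin{equation}\label{eq:cond}
\E|I_z-\hat I_z|=O(z^{1/(2\lambda)+\delta}).
\end{equation}
As $J(z)$ is $\F$-measurable, the left-hand side is at most $2\E|J(\Gamma)-J(z)|$. Let $h=\lceil z^{1/(2\lambda)+\delta}\rceil$. W.o.p.\ $|\Gamma-z|\le\sqrt z\log z$. By Lemma \ref{lem:block} (i), w.o.p.\ $J(2z)\le z^2$ and $M_{D+h}-M_D>\sqrt z\log z$ for all $D\le z^2$. On these events $|J(\Gamma)-J(z)|\le h$. The same lemma gives $\P[J(m)>n]\le C_Kn^{-K}$ for $n\ge m^2$. So $\|J(m)\|_2\le C(1+m)^2$, and the exceptional event contributes $o(1)$. This proves (\ref{eq:cond}).

Since $\zeta<5/2$ and $\beta>2$, we have $\lambda-1/2<3-\zeta$. Fix $\delta>0$ such that $\theta=\lambda-1/2+8\delta<3-\zeta$. We claim that, for all large $z$,
\begin{equation}\label{eq:naive}
\E|I_z-\E I_z|>z^{1/(2\lambda)+\delta}.
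\end{equation}
Suppose this fails along a sequence $z\to\infty$. Put $h=\lceil z^{1/(2\lambda)+2\delta}\rceil$ and $D=\lceil\E I_z\rceil+h$. By Markov's inequality, $D-2h<I_z\le D$ with probability tending to one, and then
$$
M_{(D-2h)^+}<\Gamma\le M_D .
$$
By Lemma \ref{lem:block} (ii), $M_D=O_\P(D^{\lambda+\delta'})$ for every $\delta'>0$. Hence $z\le D^{\lambda+o(1)}$, and $h\le D^{1/2+6\delta+o(1)}$ because $\lambda\le3$. Using the same lemma and $\lambda/2\le\lambda-1/2$, we get, with probability tending to one,
$$
|M_D-z|\le|\Gamma-z|+M_D-M_{(D-2h)^+}=O_\P(\sqrt z+hD^{\lambda-1+\delta})=o_\P(D^\theta).
$$
This contradicts Lemma \ref{lem:anti} and proves (\ref{eq:naive}). Combining (\ref{eq:naive}) with (\ref{eq:cond}), the latter used with $\delta/2$, gives (i).

\subsubsection*{Ad (ii)}

Let $\mu_j=\E\epsilon_j$. It is bounded because $\sum_yy\kappa(y)<\infty$. By (\ref{eq:kac}) with $x=1$,
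\begin{equation}\label{eq:mom}
\E g_j+\E r_j\le C(1+j)^{1-\zeta},\qquad \E g_j^2+\E r_j^2\le C(1+j)^{3-2\zeta}.
\end{equation}
Put $\psi_j=g_j-(1-e^{-r_j})\mu_j$ and $\bar\psi_j=\psi_j-\E\psi_j$. From $\epsilon_{j+1}=g_j(\omega_1)+e^{-r_j(\omega_1)}\epsilon_{1,j+1}$ we get $\mu_{j+1}-\mu_j=\E\psi_j$. So $\mu_j=\mu+O(j^{2-\zeta})$, where $\mu>0$ by (\ref{eq:pos}). As $\zeta>5/2$,
$$
\E M_D=\mu D+o(\sqrt D),\qquad \sum_j\|\bar\psi_j\|_2<\infty .
$$

Revealing the pieces one by one, we obtain from (\ref{eq:split}) the martingale decomposition
\begin{equation}\label{eq:mart}
M_D-\E M_D=\sum_{k=1}^D\ \sum_{j=0}^{D-k}W_{k-1,k+j}\,\bar\psi_j(\omega_k).
\end{equation}
Extend the pieces to an i.i.d.\ sequence indexed by $\Z$ and put
$$
\bar W_{k-1,d}=\exp\Big\{-\sum_{l=-\infty}^{k-1}r_{d-l}(\omega_l)\Big\},\qquad
\Psi_k=\sum_{j\ge0}\bar W_{k-1,k+j}\,\bar\psi_j(\omega_k).
$$
By (\ref{eq:mom}), the weights $\bar W$ are almost surely positive, and $\E(W_{k-1,k+j}-\bar W_{k-1,k+j})^2\le Ck^{2-\zeta}$. Both kinds of weights are independent of $\omega_k$. Hence the $k$-th term of (\ref{eq:mart}) differs from $\Psi_k$ in $L^2$ by at most
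$$
Ck^{1-\zeta/2}+\sum_{j>D-k}\|\bar\psi_j\|_2 .
$$
These differences are again martingale differences, so they are orthogonal. Therefore
\begin{equation}\label{eq:approx}
\Big\|M_D-\mu D-\sum_{k=1}^D\Psi_k\Big\|_2=o(\sqrt D).
\end{equation}
The $\Psi_k$ are stationary, ergodic, square integrable martingale differences. Thus $v=\E\Psi_1^2$, and $(M_D-\mu D)/\sqrt D$ has a centred normal limit with variance $v$ by the central limit theorem for such sequences \citep[Section 18]{Bill99}.

Next we show that $v>0$. Otherwise, by Fubini's theorem, there are numbers $u_j\in(0,1]$ for which $\sum_ju_j\psi_j(\omega)$ is almost surely constant. With probability $1/2$, a piece consists of a single exponential holding time $t$ at $1$. Hence the continuous function
$$
t\mapsto\sum_ju_j\big(\phi(j+1)-\mu_j\big)\big(1-e^{-\rho(j+1)t}\big)
$$
is constant on $(0,\infty)$. Its derivative is the Laplace transform of the finite signed measure with masses $u_j(\kappa(j+1)-\mu_j\rho(j+1))$ at the points $\rho(j+1)$. This measure must vanish. Every sufficiently small value of $\rho$ is taken at most once, so $\mu_j=\phi(j+1)$ for all large $j$. As $\mu_j\to\mu\in(0,\infty)$, this forces $\alpha=\beta$. But then $\phi\equiv\phi_*$ and $\mu_j=\phi_*(1-\E e^{-R_j(\tau_j)})<\phi_*$, a contradiction.

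It remains to pass from $M$ to $I_z$. Let $D=\lfloor z/\mu\rfloor$. By (\ref{eq:approx}), for each real $x$,
$$
M_{D+\lfloor x\sqrt z\rfloor}-M_D=\mu x\sqrt z+o_\P(\sqrt z).
$$
By monotonicity, this holds uniformly for bounded $x$. Since $\|\Gamma-M_D\|_2=O(\sqrt z)$, it follows that
\begin{equation}\label{eq:final}
\mu(I_z-D)=(\Gamma-z)-(M_D-\mu D)+o_\P(\sqrt z).
\end{equation}
By (\ref{eq:approx}) and Chebyshev's inequality, $\P[|I_z-D|>h]\le C(z+h)/h^2$ for $h\ge\sqrt z$. For $h>z^3$ this probability is at most $\P[M_h\le\sqrt h]+\P[\Gamma>\sqrt h]\le Ch^{-2}$, by Lemma \ref{lem:block} (i). Summing over $h$, we get, for $K\ge2$,
$$
\E\big(|I_z-D|-K\sqrt z\big)^+\le C\sqrt z/K+C\log z .
$$
So $(I_z-D)/\sqrt z$ is uniformly integrable, and the remainder in (\ref{eq:final}) is $o(\sqrt z)$ in $L^1$.

The first term on the right of (\ref{eq:final}) is independent of $\F$, and the second is $\F$-measurable. Divided by $\sqrt z$, they are bounded in $L^2$ and have centred normal limits with variances $1$ and $v/\mu$. Consequently
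$$
\mu\,\E|I_z-\hat I_z|\sim\mu\inf_f\E|I_z-f|\sim\sqrt{2z/\pi},\qquad
\mu\,\E|I_z-\E I_z|\sim\sqrt{2z(1+v/\mu)/\pi},
$$
which proves (ii). \qed

\end{document}
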